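# Minimax Non-Stationary Regret for Smooth Weakly Pseudo-Convex Losses with an Error Bound in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Li and Zhang [2018] proved an $O(\sqrt{T+V_TT})$ non-stationary regret bound for weakly pseudo-convex losses, where $V_T$ bounds the path length of the minimizers. Their bandit theorem also assumes a Lipschitz gradient and an error bound with exponent $\gamma$. We determine how far the bound can be improved under these assumptions, on the unit ball of $\mathbf R^n$ with minimizers of norm at most $1/2$. When the dimension and the constants in the assumptions are large enough, the minimax regret has order

$$\min\Big\{T,\ \kappa^{\frac{1+\gamma}{2}}T^{\frac{1-\gamma}{2}}+(\kappa V_T)^{\frac{1+\gamma}{2+\gamma}}T^{\frac1{2+\gamma}}\Big\}.$$

Here $\kappa=1$ for one exact gradient per period, and $\kappa=n$ for two exact values. The rate is tight up to constants for $0<\gamma<1$, and up to an additive $O(\kappa\log T)$ for $\gamma=1$. We also show that, for $0<\gamma<1$ and high dimension, minimizing a single such loss takes $\Theta(\epsilon^{-\nu})$ first-order queries, where $\nu=\min\{\frac{1-\gamma}{\gamma},\frac{2-\gamma}{1+\gamma}\}$. All lower bounds hold for randomized algorithms.

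## 1 Introduction

An online player chooses a point $x_t$ in each period $t=1,\dots,T$ and then receives partial information about a loss $f_t$. The *non-stationary regret* is

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\tag{1}$$

where the minimizers $x_t^*$ satisfy $\sum_{t<T}\|x_{t+1}^*-x_t^*\|\le V_T$.

For smooth convex losses whose gradients vanish at the minimizers, Yang et al. [2016] obtained regret $O(1+V_T)$ from exact gradients. For Lipschitz convex losses with two-point feedback, the dependence on the dimension was studied by Duchi et al. [2015] and, in the non-stationary case, by He et al. [2025]. Roy et al. [2019] considered bandit feedback for weakly quasi-convex losses.

Gao et al. [2018] introduced *weak pseudo-convexity* (WPC) and showed that normalized gradient descent has regret $O(\sqrt{T+V_TT})$. They reached the same order with two function values per period by adding smoothness and an error bound. They compared this result with a lower bound for Lipschitz convex losses, but that bound concerns a different class. Under their own assumptions, the optimal regret could lie anywhere between $1+V_T$ and $\sqrt{T+V_TT}$.

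We show that it lies strictly between the two. Throughout, the minimizers stay away from the boundary. The lower bounds require a large enough dimension and large enough constants in the assumptions. Our results compare with earlier work as follows.

- **The square-root bound can be improved.** Theorem 2 lowers its exponent for every $\gamma\in(0,1]$, with both kinds of feedback and in every dimension $n\ge2$.
- **The smooth convex bound cannot be reached.** Theorem 1 matches Theorem 2, including the factor $n$ for two-point feedback, apart from an additive logarithmic term at $\gamma=1$. For example, with exact gradients, $\gamma=1$ and $V_T=1$, the minimax regret is $\Theta(T^{1/3})$.
- **A single loss has a different complexity.** Theorem 3 determines it for $\gamma<1$, and the exponent changes form at $\gamma=1/2$. Without the error bound, $\Omega(\epsilon^{-2})$ queries are needed. So the $O(1/\epsilon)$ rate of Hazan et al. [2015] for smooth strictly quasi-convex functions does not extend to smooth WPC functions.

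Some of our exponents are familiar from convex problems. The term $T^{(1-\gamma)/2}$ corresponds to the rate for *noisy* gradients under a growth condition [Ramdas and Singh, 2013]. The term $T^{1/3}V_T^{2/3}$ appears for strongly convex losses with *arbitrary* comparators [Baby and Wang, 2022]. Those lower bounds do not apply here, because our feedback is exact and the comparator minimizes each loss. Our main construction is a random smooth WPC loss with a prescribed minimizer, whose exact gradient behaves like a noisy one.

Section 2 gives the model. Sections 3 and 4 prove the lower and upper regret bounds. Section 5 treats a single loss, and Section 6 concludes.

## 2 Problem Setup

Let $n\ge2$, let $\mathbf B$ be the unit ball of $\mathbf R^n$, and fix $\gamma\in(0,1]$ and $\Lambda\ge1$. Write $q=1/\gamma$.

**Definition 1 (Admissible Loss)** *A differentiable function $f$ on $\mathbf B$ is admissible if it has a minimizer $x^*$ with $\|x^*\|\le1/2$ and, with $f^*=f(x^*)$, the following hold for all $x,x'\in\mathbf B$:*

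$$\|\nabla f(x)-\nabla f(x')\|\le\Lambda\|x-x'\|,\tag{S}$$

$$(f(x)-f^*)\,\|\nabla f(x)\|\le\Lambda\,\nabla f(x)^\top(x-x^*),\tag{W}$$

$$\|x-x^*\|^q\le\Lambda\|\nabla f(x)\|.\tag{E}$$

These are the Lipschitz gradient, WPC and error bound conditions of Gao et al. [2018, Theorem 3]. The restriction $\|x^*\|\le1/2$ is ours. It gives $\nabla f(x^*)=0$, as assumed by Yang et al. [2016], and hence a bounded gradient. With an interior minimizer, (S) and (E) are incompatible for $\gamma>1$.

**Definition 2 (Minimax Regret)** *In the first-order setting, the player observes $\nabla f_t(x_t)$, and $\kappa=1$. In the zeroth-order setting, the player observes $f_t$ at $x_t$ and at one more chosen point of $\mathbf B$, and $\kappa=n$. The minimax regret $\mathcal R$ is the infimum over randomized players of the worst expected value of (1). The worst case ranges over admissible sequences, fixed in advance, with path length at most $V_T$.*

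The player knows $T,V_T,\gamma$ and $\Lambda$. Charging the second point as well would only change constants in our results. The letters $c,C$ denote positive constants that depend only on $\gamma$ and $\Lambda$. In Lemmas 1 and 4 they depend only on $\gamma$. Define

$$r_m=\min\Big\{1,\ \max\big\{(\kappa/m)^{1/(2q)},\ (\kappa V_T/m)^{1/(2q+1)}\big\}\Big\}.\tag{2}$$

The rate in the abstract is within a factor of two of $Tr_T^{q+1}$.

**Proposition 1** *Every admissible loss satisfies $f(x)-f^*\ge(\|x-x^*\|/8)^{q+1}/\Lambda$.*

**Proof:** Let $d=\|x-x^*\|\in(0,3/2]$. By (W), $f$ is nondecreasing along rays from $x^*$. Move along the ray through $x$ to distance $d/4$, and then follow the flow of $-\nabla f/\|\nabla f\|$ for time $d/8$. By (W), the distance to $x^*$ does not increase. It therefore stays in $[d/8,d/4]$, and the flow stays inside $\mathbf B$. By (E), $f$ decreases along the flow at rate at least $(d/8)^q/\Lambda$. □

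## 3 The Lower Bound

The hard loss has a small well around its minimizer, surrounded by a plateau. On the plateau the radial slope is as small as (W) permits. A random tangential slope supplies the gradient that (E) demands, and it also hides the radial slope from the player.

Fix $0<r\le1/2$ and put $\theta=r^q$. Fix nondecreasing $C^\infty$ functions $\chi,\psi$ on $[0,\infty)$ such that:

- $\chi(\rho)=\rho$ on $[0,1/8]$, $\chi=1$ on $[1/2,5]$, $\chi'\le1$ on $[5,\infty)$, and $\chi(\rho)=\rho/5$ on $[10,\infty)$;
- $\psi=0$ near $0$, $\psi'=1$ on $[1/8,10]$, and $\psi$ is constant on $[11,\infty)$.

Let $W(\rho)=\sin^2(\pi\rho)$ for $\rho\le1/2$, and $W=1$ afterwards. Call $(\xi,\xi')\in\mathbf R^n\times\mathbf R$ *regular* if $1/2\le\|\xi\|\le2$ and $|\xi'|\le\theta/2$.

Given a unit vector $v$ and a point $w$, write $y=w-v$, $\rho=\|y\|$, $\hat y=y/\rho$ and $s=\xi^\top\hat y$. Set

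$$H=(\|w\|-2)_+^{q+1},\qquad R=\big(|\xi^\top y|-\tfrac1{16}\big)_+^2,\qquad U=\begin{cases}W(\rho)(3+s),&\rho\le5,\\ 3+\chi(\rho)s,&\rho\ge1/2.\end{cases}$$

The two formulas for $U$ agree where both apply, and $U=0$ at $\rho=0$. Define

$$F(w)=H+R+U+(\theta+\xi')\psi(\rho),\qquad f(x)=r^{q+1}F(x/r).\tag{3}$$

**Lemma 1** *There is $\Lambda_0(\gamma)$ such that, if $\Lambda\ge\Lambda_0(\gamma)$ and $(\xi,\xi')$ is regular, then $f$ is admissible with minimizer $rv$.*

**Proof:** We work on $\|w\|\le1/r$, where $\rho\le2/r$. The derivatives of $s$ of order $j=1,2$ are $O(\rho^{-j})$, while $W=O(\rho^2)$ and $W'=O(\rho)$. Hence $U$ has a $C$-Lipschitz gradient, as do $R$ and $\psi(\rho)$. The Hessian of $H$ is at most $Cr^{1-q}$. This proves (S). Also $F(v)=0$ and $\nabla F(v)=0$.

Let $\partial=\hat y^\top\nabla$ be the radial derivative. After rescaling, it suffices to prove that for $\rho>0$,

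$$\partial F>0,\qquad \theta F\|\nabla F\|\le C\rho\,\partial F,\qquad \rho^q\le C\|\nabla F\|.\tag{4}$$

If $\|w\|\ge2$, the angle between $w$ and $y$ is at most $30^\circ$. Thus $\partial H\ge\frac{\sqrt3}2\|\nabla H\|$ everywhere. The radial derivatives of $R$ and $(\theta+\xi')\psi$ are nonnegative. There are three cases.

• $\rho\le1/4$. Here $\partial F\ge W'\ge c\rho$, $\|\nabla F\|\le C\rho$ and $F\le C\rho^2$. These give (4).

• $1/4\le\rho\le5$. Here $F$ and $\|\nabla F\|$ are at most $C$. Wherever $R>0$ we have $|s|\ge1/80$, so $\partial R\ge c\|\nabla R\|$. Since $\partial U\ge0$,

$$\partial F\ge\theta/2+c(\|\nabla H\|+\|\nabla R\|).\tag{5}$$

This proves the first two parts of (4). The component of $\nabla U$ orthogonal to $y$ is $(W/\rho)(\xi-s\hat y)$, and $W/\rho\ge1/10$. Only $H$ and $R$ can cancel it, and (5) bounds their gradients by $C\|\nabla F\|$. Therefore

$$\sqrt{\|\xi\|^2-s^2}+\|\nabla R\|\le C\|\nabla F\|.$$

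If $|s|\le3/8$, the first term exceeds $1/4$. Otherwise $|\xi^\top y|\ge3/32$, and the second term is at least $1/32$. Thus $\|\nabla F\|\ge c$.

• $\rho\ge5$. Here $\|\nabla H\|\ge4$ and $\partial U\ge-2$, so $\partial F\ge\|\nabla H\|/3\ge c\rho^q$. Moreover, $\|\nabla F\|\le C\rho^q$, $F\le C\rho^{q+1}$ and $\theta\rho^q\le2^q$. These give (4). □

We may assume that a zeroth-order player chooses both points at once and sees only the difference of the two values. To see this, add to each loss an independent constant, uniform on $[-Z,Z]$. Conditionally on the past and the unshifted losses, the first value is within total variation $C/Z$ of that uniform law. The player could therefore generate it privately, changing the expected regret by $O(T^2/Z)$. We let $Z\to\infty$.

**Lemma 2** *Let $\Lambda\ge\Lambda_0(\gamma)$. There are constants $c_0,C_0>0$ with the following property. If $n\theta^2\ge C_0\ln(2n)$ and $B\le\lceil c_0\kappa/\theta^2\rceil$, then there is a random sequence of $B$ admissible losses, with a common minimizer of norm $r$, on which every player has expected regret at least $cBr^{q+1}$.*

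**Proof:** Take $c_0\le1\le C_0$, so that $B\le n^2$. Draw $v$ uniformly from $\{\pm n^{-1/2}\}^n$. In each period, draw a fresh $\zeta=(\xi,\xi')\sim N(0,I_{n+1}/n)$ and use the loss (3). If $\zeta$ is not regular, replace it by a fixed regular vector. By conditioning on the player's randomness, we may take the player to be deterministic.

*An ideal run.* First suppose that the feedback comes from

$$F^0(w)=H+3+\theta\psi(\rho)+\zeta^\top\Phi(y),\qquad \Phi(y)=\big(\chi(\rho)\hat y,\ \psi(\rho)\big),$$

with $\zeta$ never replaced. The term $H+3$ does not depend on $v$ and can be subtracted.

Both $a=\chi(\rho)/\rho$ and $\psi(\rho)$ are smooth functions of $\|y\|^2$ that are eventually constant. So the first three derivatives of $\Phi$ have operator norms at most $C$, in every dimension. Also,

$$\|\Phi(y_1)-\Phi(y_2)\|^2=(\chi_1-\chi_2)^2+(\psi_1-\psi_2)^2+\chi_1\chi_2\|\hat y_1-\hat y_2\|^2\ge c\|y_1-y_2\|^2.\tag{6}$$

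Here $\chi_j=\chi(\|y_j\|)$ and $\psi_j=\psi(\|y_j\|)$, and we used $\chi'+\psi'\ge1/5$ and $\chi(\rho)\ge c\rho$.

*Information in one period.* Let $v^i$ be $v$ with its $i$-th sign flipped. If a scalar function $\phi$ has gradient and Hessian bounded by $C$, Taylor's formula gives

$$\sum_{i=1}^n\big(\phi(v^i)-\phi(v)\big)^2\le C/n.\tag{7}$$

We also use a standard consequence of the Gaussian divergence formula. If $\Sigma$ and $\Sigma'$ have eigenvalues in $[c,C]$, then

$$\mathrm{KL}\big(N(b,\Sigma/n)\,\|\,N(b',\Sigma'/n)\big)\le C\big(n\|b-b'\|^2+\|\Sigma-\Sigma'\|_F^2\big).$$

Fix the queries of one period, and let $K_i$ be the divergence between the feedback laws under $v$ and $v^i$.

In the zeroth-order setting, equal query points reveal nothing. For distinct points $w_1,w_2$, divide the observed difference by $\|w_1-w_2\|$. The result has law $N(\theta M(v),S(v)/n)$, where

$$M(v)=\frac{\psi(\|w_1-v\|)-\psi(\|w_2-v\|)}{\|w_1-w_2\|},\qquad S(v)=\frac{\|\Phi(w_1-v)-\Phi(w_2-v)\|^2}{\|w_1-w_2\|^2}.$$

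By (6), $S\in[c,C]$. Writing the differences as integrals along the segment shows that $M$ and $S$ have gradients and Hessians bounded by $C$. By (7), $\sum_iK_i\le C(\theta^2+1/n)$.

In the first-order setting, the feedback is Gaussian with mean $\theta\nabla_y\psi(\rho)$ and covariance $\Sigma/n$, where

$$\Sigma=D\Phi^\top D\Phi=a^2I+\beta\,yy^\top.$$

Here $\beta$ is a smooth function of $\|y\|^2$ that vanishes for $\rho\ge11$. By (6), the eigenvalues of $\Sigma$ lie in $[c,C]$. One flip changes the mean by at most $C\theta/\sqrt n$, and it changes $\beta yy^\top$ by at most $C/\sqrt n$ in Frobenius norm. By (7), the squared Frobenius changes of $a^2I$ sum to at most $C$. Hence $\sum_iK_i\le C(n\theta^2+1)$.

In both settings, $\sum_iK_i\le Cn\theta^2/\kappa$.

*The ideal run misses the well.* Let $\mathcal H$ be the feedback of the first $B-1$ periods, and let $P_v$ be its law given $v$. The coordinates of $v$ are independent, so the chain rules give

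$$I(v;\mathcal H)\le\sum_iI(v_i;\mathcal H\mid v_{-i})\le\mathsf E\sum_i\mathrm{KL}(P_v\|P_{v^i})\le C(B-1)\frac{n\theta^2}{\kappa}\le Cc_0n.$$

The history $\mathcal H$ determines all the query points, of which there are at most $2B$. If $\|w-v\|\le1/2$, then $v^\top w/\|w\|\ge\sqrt3/2$. If $v$ were independent of $\mathcal H$, Hoeffding's inequality would bound the probability of such a query by $p_0=2Be^{-3n/8}$. By Fano's inequality, its actual probability is at most

$$\frac{I(v;\mathcal H)+\ln2}{\ln(1/p_0)}\le\frac14,$$

provided $c_0$ is small and $C_0$ is large.

*The real run.* In the ideal run, each $\zeta$ is independent of the queries of its period, and these have $\|y\|\le2/r\le2/\theta$. By Gaussian tail bounds, except with probability $CBe^{-cn\theta^2}\le1/4$, every $\zeta$ is regular and every query has $|\xi^\top y|<1/16$.

For regular $\zeta$, we have $F=F^0$ near every point with $\rho>1/2$ and $|\xi^\top y|<1/16$. So with probability at least $1/2$, the two runs coincide and every $x_t$ is at distance more than $r/2$ from the minimizer. Proposition 1 completes the proof. □

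**Theorem 1** *Suppose that $\Lambda\ge\Lambda_0(\gamma)$ and that*

$$n\,r_T^{2q}\ge C\ln(2n)\tag{8}$$

*for a large enough constant $C$. Then $\mathcal R\ge c\,Tr_T^{q+1}$ in both settings.*

For every $V_T$, condition (8) holds once $n\ge CT\ln(2T)$ in the first-order setting, and once $n\ge C\sqrt{T\ln(2T)}$ in the zeroth-order setting.

**Proof:** Take $r=r_T/2$ and $B=\min\{T,\lceil c_0\kappa r^{-2q}\rceil\}$. Concatenate

$$J=\min\{\lfloor T/B\rfloor,\ 1+\lfloor V_T/r_T\rfloor\}$$

independent sequences from Lemma 2, and repeat the last loss until period $T$. The path length is at most $2r(J-1)\le V_T$. By (2), $\kappa r_T^{-2q}\max\{1,V_T/r_T\}\ge T$, so $JB\ge cT$. Each block is independent of the earlier ones, and therefore contributes expected regret at least $cBr^{q+1}$. □

## 4 The Upper Bound

A small stepsize exploits the growth in Proposition 1 but reacts slowly to a jump of the minimizer. We therefore average over stepsize schedules. The next lemma combines several known devices: quadratic surrogates [van Erven and Koolen, 2016], exponential weights [Cesa-Bianchi and Lugosi, 2006], sums of online iterates [Cutkosky, 2019], and adaptive dyadic partitions [Birman and Solomyak, 1967]. We give a proof because we need a bound without logarithmic or dimension factors.

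**Lemma 3** *Let $m$ be a power of two, $0<\mu\le1$ and $u_0\in\frac12\mathbf B$. There is a deterministic rule that chooses $y_t\in\frac32\mathbf B$ from $h_1,\dots,h_{t-1}$ and has the following property. Suppose that $\|h_t\|\le4\sqrt\kappa$ and $u_t\in\frac12\mathbf B$ for all $t$, and let $P=\sum_{t=1}^m\|u_t-u_{t-1}\|$. Then for every $r>0$,*

$$\sum_{t=1}^m\Big(h_t^\top(y_t-u_t)-\mu\|y_t-u_t\|^2\Big)\le C\Big(\mu mr^2+\frac\kappa\mu\big(1+P/r\big)\Big).$$

**Proof:** Put $\lambda_t(y)=h_t^\top(y-y_t)+\mu\|y-y_t\|^2$. The left side equals $\sum_t(\lambda_t(y_t)-\lambda_t(u_t))$. On $\frac32\mathbf B$ we have $\|\nabla\lambda_t\|\le10\sqrt\kappa$, so $e^{-\alpha\lambda_t}$ is concave for $\alpha=\mu/(50\kappa)$.

*The rule.* There is one expert for each binary tree obtained by repeatedly halving intervals, starting from $\{1,\dots,m\}$. A tree with $k$ leaves gets prior weight $2^{-(2k-1)}$. These weights sum to at most one, since a tree has a prefix code with one bit per node. Let $y_t$ be the exponentially weighted average of the experts' predictions, with rate $\alpha$. By Jensen's inequality, its total loss exceeds that of any $k$-leaf expert by at most $2k/\alpha$.

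For an interval $I$, put $d_I=\mu^{-1}\sqrt{\kappa/|I|}$. For a leaf $I$ with predecessor $I^-$, put $\omega_I=\frac12\min\{|I|,|I^-|\}$. For the first leaf, put $\omega_I=|I|/2$. An expert predicts $a_t+b_t$ and updates both parts by projected gradient steps, using $g_t=\nabla\lambda_t(a_t+b_t)$.

- The part $a_t$ starts at $u_0$ and stays in $\frac12\mathbf B$. In the $j$-th period of $I$, its stepsize is $1/(\mu(\omega_I+j))$.
- The part $b_t$ restarts at $0$ in each leaf and stays in $\min\{1,d_I\}\mathbf B$. Its stepsize is $\eta_I=d_I/\sqrt{\kappa|I|}$.

*A good tree.* Halve $I$ whenever $\sum_{t\in I}\|u_t-u_{t-1}\|>d_I$. A singleton is never halved, because it has $d_I\ge1$. At most $\min\{m/|I|,P/d_I\}$ intervals of a given length are halved. Use the first bound when $d_I\le r$ and the second otherwise. Summing the two geometric series gives

$$k\le1+2m\mu^2r^2/\kappa+4P/r.$$

It remains to show that this expert has regret at most $Ck\kappa/\mu$ against $(u_t)$.

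Let $\bar u_I$ be the last comparator in a leaf $I$, and let $e_t=u_t-\bar u_I$. Then $\|e_t\|\le\min\{1,d_I\}$, and

$$\lambda_t(a_t+b_t)-\lambda_t(u_t)\le\Big[g_t^\top(a_t-\bar u_I)-\frac\mu2\|a_t-\bar u_I\|^2\Big]+g_t^\top(b_t-e_t)+4\mu d_I^2.$$

Over $I$, the last term sums to $4\kappa/\mu$. The sequence $e_t$ has path length at most $d_I$ in $I$. By the dynamic regret bound of Zinkevich [2003], the middle term sums to at most $C(d_I^2/\eta_I+\eta_I\kappa|I|)\le C\kappa/\mu$.

Let $a$ and $a'$ be the values of $a_t$ before and after the leaf. The projected gradient inequality telescopes and bounds the sum of the brackets by

$$\frac{\mu\omega_I}2\|a-\bar u_I\|^2-\frac{\mu|I|}2\|a'-\bar u_I\|^2+\frac{C\kappa}\mu\ln\Big(1+\frac{|I|}{\omega_I}\Big).$$

Since $\|\bar u_I-\bar u_{I^-}\|\le d_I$, the first term is at most $\mu\omega_I\|a-\bar u_{I^-}\|^2+\kappa/\mu$. The negative term of the preceding leaf cancels this squared distance. For the first leaf we read $\bar u_{I^-}=u_0$, and the distance is zero.

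Finally, the logarithm is at most $\ln3$ plus the absolute difference between the depths of $I$ and $I^-$. These differences sum to at most twice the number of edges, which is less than $4k$. □

We next specify the search direction $G_t$ at a point $x_t\in\frac12\mathbf B$. In the first-order setting it is the normalized gradient, or zero if the gradient vanishes. In the zeroth-order setting we use the estimator of Gao et al. [2018],

$$G_t=Q_n^{-1}\,\mathrm{sign}\big(f_t(x_t+\delta^2v_t/\Lambda)-f_t(x_t)\big)\,v_t.$$

Here $v_t$ is uniform on the unit sphere, and $Q_n\ge(3n)^{-1/2}$ is the mean absolute value of one of its coordinates. Write $\mathsf E_t$ for expectation given the past. Then $\|G_t\|\le\sqrt{3\kappa}$ and $\|\mathsf E_tG_t\|\le1$.

Theorem 2 of Gao et al. states that, if $\|\nabla f_t(x_t)\|\ge\delta$, then $\mathsf E_tG_t$ is within $O_n(\delta)$ of the normalized gradient. Otherwise (E) gives $\|x_t-x_t^*\|\le(\Lambda\delta)^\gamma$. So for small enough $\delta$, both settings satisfy

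$$\mathsf E_tG_t^\top(x_t-x_t^*)\ge\Delta_t/\Lambda-r_T^{q+1},\qquad \Delta_t=f_t(x_t)-f_t(x_t^*).\tag{9}$$

Step 3 below is a version of the constraint correction of Cutkosky and Orabona [2018]. The constant $c_1$ is fixed in (10).

> **Algorithm 1**
>
> **for** epochs of length $m=1,2,4,\dots$ **do**
>
> Let $u_0$ be the average of the points $x_t$ of the preceding epoch, or $0$ if $m=1$. Start the rule of Lemma 3 with $\mu=c_1r_m^{q-1}$. In each period:
>
> 1. Receive $y_t$ and play its projection $x_t$ onto $\frac12\mathbf B$.
> 2. Form $G_t$.
> 3. Return $h_t=G_t+2(y_t-x_t)/\|y_t-x_t\|$, with the convention $0/0=0$.

**Theorem 2** *For every $n\ge2$ and $\Lambda\ge1$, and in both settings, Algorithm 1 has expected regret at most $C\,Tr_T^{q+1}$ if $\gamma<1$. If $\gamma=1$, the bound is $C(Tr_T^2+\kappa\ln(2T))$.*

**Proof:** Complete the last epoch by repeating $f_T$. Every epoch has length $m\le T$. By (9) and the projection inequality,

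$$\mathsf E_th_t^\top(y_t-x_t^*)\ge\Delta_t/\Lambda+\|y_t-x_t\|-r_T^{q+1}.$$

Put $L_t=\Delta_t+\|y_t-x_t^*\|^{q+1}$. Since $\|y_t-x_t\|\le1$, Proposition 1 gives a constant $c_1\in(0,1]$ such that

$$\mathsf E_th_t^\top(y_t-x_t^*)\ge2c_1L_t-r_T^{q+1}.\tag{10}$$

Consider an epoch of length $m$, and write $r=r_m\ge r_T$. For all $z\ge0$ we have $\mu z^2\le c_1(z^{q+1}+r^{q+1})$. Lemma 3, with the minimizers as comparators, therefore yields

$$\mathsf E\sum_tL_t\le C\Big(mr^{q+1}+\kappa r^{1-q}\big(1+\mathsf EP/r\big)\Big).\tag{11}$$

Let $A_m$ be the left side divided by $mr_m^{q+1}$. If $r_m=1$, which includes the case $m=1$, then $A_m\le C$ because $L_t$ is bounded.

If $r_m<1$, then $\kappa\le mr^{2q}$ and $\kappa V_T\le mr^{2q+1}$. The choice of $u_0$, Proposition 1 and Jensen's inequality give

$$\mathsf EP\le2V_T+Cr_{m/2}A_{m/2}^{1/(q+1)}.$$

Since $r_{m/2}\le2r_m$, inequality (11) becomes $A_m\le C(1+A_{m/2}^{1/(q+1)})$. So $A_m$ is bounded uniformly in $m$.

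The regret is thus at most $C\sum_mmr_m^{q+1}$, where $m$ runs over powers of two up to $T$. This is at most $CT$. It is also at most

$$C\sum_m\Big(\kappa^{\frac{1+\gamma}2}m^{\frac{1-\gamma}2}+(\kappa V_T)^{\frac{1+\gamma}{2+\gamma}}m^{\frac1{2+\gamma}}\Big).$$

Both series grow geometrically, except that the first has constant terms when $\gamma=1$. □

## 5 The Single-Loss Setting

Now one loss $f$ is fixed, and a query at $x\in\mathbf B$ returns $f(x)$ and $\nabla f(x)$. For $0<\gamma<1$, put

$$\nu=\min\Big\{q-1,\ \frac{2q-1}{q+1}\Big\}=\begin{cases}(2-\gamma)/(1+\gamma),&\gamma\le1/2,\\ (1-\gamma)/\gamma,&\gamma\ge1/2.\end{cases}$$

The lower bound uses the chain and the random rotation of Carmon et al. [2020]. We make the links of the chain saturate and place the minimizer beyond the saturation level, which gives (W). We also add a pull toward the minimizer that only the second half of the chain can switch on, which gives (E).

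Fix nondecreasing $C^\infty$ functions $\Psi$ and $\varphi$ on $\mathbf R$ such that:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$;
- $\varphi=0$ on $(-\infty,-2]$, $\varphi'=1$ on $[-1,1]$, and $\varphi$ is constant on $[2,\infty)$.

Given $0<\ell\le1$, an even integer $N\ge2$ and orthonormal vectors $e_1,\dots,e_N$, set

$$\sigma=\sqrt{\ell/N},\qquad a=4\max\{\sigma,\ell\},\qquad u=a\sum_{i=1}^Ne_i,\qquad r=\|u\|=4\max\{\sqrt\ell,\ell\sqrt N\}.$$

Write $w_0=1$, $w_i=e_i^\top x/\sigma$, $b(x)=\exp(-\|x-u\|^2/r^2)$ and $H(x)=(\|x\|-2r)_+^2$. Define

$$\begin{aligned}f(x)=H(x)&+\sigma^2\sum_{i=1}^N\big[\Psi(-w_{i-1})\varphi(-w_i)-\Psi(w_{i-1})\varphi(w_i)\big]\\&+\sigma^2\sum_{i>N/2}\big[\Psi(-w_i)(1-b(x))-\Psi(w_i)b(x)\big].\end{aligned}\tag{12}$$

**Lemma 4** *Suppose that $r\le1/2$ and $\Lambda\ge\Lambda_0(\gamma)$, with $\Lambda_0$ enlarged if necessary. Then $u$ minimizes $f$ and is its only stationary point, and (S) and (W) hold. If $N\le\ell^{-\nu}$, then (E) holds too.*

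**Proof:** In the coordinates $e_i$, the first sum has a tridiagonal Hessian with bounded entries. The Hessian of the second sum has norm at most $C(1+\sqrt\ell/r+\ell/r^2)\le C$. The gradient of $H$ is 2-Lipschitz. This proves (S).

Write $\nabla f=g_1+g_2+\nabla H$, where $g_1$ collects the derivatives through the $w_i$ with $b$ held fixed, and

$$g_2=\frac{2\sigma^2b(x)}{r^2}\sum_{i>N/2}\Psi(|w_i|)\,(x-u).$$

With $b$ fixed, every bracket in (12) is nonincreasing in each $w_i$, with zero derivative unless $|w_i|\le2$. When $|w_i|\le2$, we have $e_i^\top(x-u)\le2\sigma-a\le-2\ell$. Therefore

$$\nabla f(x)^\top(x-u)\ge2\ell\|g_1\|+\|x-u\|\big(\|g_2\|+\tfrac12\|\nabla H\|\big).\tag{13}$$

In particular, $u$ is a minimizer.

We have $f-f^*\le C\ell+H$, $\|g_1\|\le C$ and $H\le\|x-u\|\|\nabla H\|$. So $(f-f^*)\|g_1\|$ is at most $C$ times the right side of (13). The same holds for $(f-f^*)(\|g_2\|+\|\nabla H\|)$, because $f-f^*\le C\|x-u\|$. This proves (W).

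To bound the gradient from below, we distinguish three cases.

• $\|x\|\ge3r$. By (13), $\|\nabla f\|\ge\frac12\|\nabla H\|\ge\|x-u\|/4$.

• $\|x\|\le3r$ and $|w_i|<1$ for some $i$. For the first such $i$, we have $e_i^\top g_1\le-\sigma$, $e_i^\top g_2\le0$ and $e_i^\top\nabla H\le2\sigma/3$. So $\|\nabla f\|\ge\sigma/3$.

• $\|x\|\le3r$ and $|w_i|\ge1$ for all $i$. By (13), $\|\nabla f\|\ge\|g_2\|\ge c\ell\|x-u\|/r^2$. Since $r\le4\ell/\sigma$, this is at least $c\sigma\|x-u\|/r$.

Thus $u$ is the only stationary point. If $N\le\ell^{-\nu}$, then $\ell^{q/2}\le\sigma$ and $(\ell\sqrt N)^q\le\sigma$, so $r^q\le4^q\sigma$. In the last two cases $\|x-u\|\le4r$, and (E) follows. □

**Theorem 3** *Let $0<\gamma<1$ and let $\epsilon$ be sufficiently small.*

*(a) In every dimension, a deterministic algorithm finds $x$ with $f(x)-f^*\le\epsilon$ for every admissible $f$, using $C\epsilon^{-\nu}$ queries.*

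*(b) If $\Lambda\ge\Lambda_0(\gamma)$ and $n\ge C\epsilon^{-1-\nu}\ln(1/\epsilon)$, then every randomized algorithm that does so with probability at least $1/2$ needs $c\epsilon^{-\nu}$ queries.*

*(c) Suppose that (E) is weakened to the requirement that $x^*$ be the only stationary point. Then (b) holds with $\nu$ replaced by $2$.*

**Proof:** (a) Suppose that the current point has gap at most $2\ell$. Run $k$ projected gradient steps on $\mathbf B$ with stepsize $1/\Lambda$. Some step $x\mapsto x^+$ has length at most $C\sqrt{\ell/k}$. The optimality condition of the projection gives

$$\|\nabla f(x^+)+\lambda x^+\|\le C\sqrt{\ell/k},$$

where $\lambda\ge0$, and $\lambda=0$ unless $\|x^+\|=1$. Take the inner product with $x^+-x^*$, and use (W) and $\|x^*\|\le1/2$. This gives $\lambda\le C\sqrt{\ell/k}$, and hence $\|\nabla f(x^+)\|\le C\sqrt{\ell/k}$.

By (E), the iterate with the smallest gradient is within $d=C(\ell/k)^{\gamma/2}$ of $x^*$. By (S), its gap is at most $Cd^2$. From this point, run $k$ projected normalized gradient steps of length $\eta=d/\sqrt k$. By (W), a step from a point with gap $\Delta$ lowers the squared distance to $x^*$ by at least $2\eta\Delta/\Lambda-\eta^2$. So one of these points has gap at most $\Lambda d/\sqrt k$.

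The best point found therefore has gap at most

$$C\min\big\{(\ell/k)^\gamma,\ \ell^{\gamma/2}k^{-(1+\gamma)/2}\big\}.$$

This is at most $\ell$ for $k=\lceil C\ell^{-\nu}\rceil$. Starting from the origin and halving the gap repeatedly costs $C\epsilon^{-\nu}$ queries in total.

(b) Take $\ell=4\epsilon$, and let $N$ be the largest even integer not exceeding $\ell^{-\nu}$. Then $r\le4\sigma^\gamma\le1/2$ for small $\epsilon$. Choose the frame $(e_i)$ uniformly at random. Count the output as a final query, and suppose that there are at most $N/2$ queries.

Consider the run in which query $j$ is answered using only $H$ and the first $j$ terms of the first sum in (12). In this run, $x_j$ depends only on $e_1,\dots,e_{j-1}$ and the algorithm's randomness. By concentration on the sphere,

$$\Pr\big[\,|e_i^\top x_j|\ge\sigma/2\text{ for some }i\ge j\text{ and some }j\,\big]\le N^2e^{-(n-N)\sigma^2/8}\le\tfrac14.$$

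Outside this event, the omitted terms vanish near every query, so the run agrees with the run on $f$. The second sum in (12) contributes zero at the output and $-\ell/2$ at $u$. The first sum and $H$ are both smallest at $u$. So the output has gap at least $\ell/2>\epsilon$ with probability at least $3/4$, and this also holds for some fixed frame.

(c) Repeat the argument with the largest even $N\le1/(64\ell^2)$. This choice also gives $r\le1/2$ for small $\epsilon$. □

## 6 Concluding Remarks

For admissible losses in high dimension, the error bound exponent determines both the regret and the query complexity. Changing losses are harder than a single loss even when the minimizer never moves. For $\gamma<1$ and $V_T=0$, reaching average regret $\epsilon$ with exact gradients takes order $\epsilon^{-2/(1+\gamma)}$ periods, and $2/(1+\gamma)>\nu$.

Three limitations remain. First, for $\gamma=1$ we have not shown that the term $\kappa\ln(2T)$ is necessary. It is absorbed by the other term once $V_T\ge\sqrt{\kappa/T}\,\ln^{3/2}(2T)$. Second, Algorithm 1 averages exponentially many experts, so it establishes the minimax rate but is not efficient. Third, we do not determine the regret when (8) fails. Cutting-plane methods, which have horizon-free regret for a fixed target [Gupta et al., 2026], become relevant in that range.
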